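\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{On a short proof of the d-stationarity of nonmonotone PGMs\\
in nonsmooth nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Nakayama and Gotoh: every accumulation point of GIST, the proximal gradient method (PGM) with a max-type nonmonotone line search, is d-stationary. The usual analysis first shows, by a backward induction, that the distance between consecutive iterates tends to zero, and then takes a limit of proximal points or of subgradients. We show that both stages can be omitted. One chain of inequalities between objective values implies that every accumulation point globally minimizes the objective plus a quadratic centered at that point, and d-stationarity follows at once. The proof needs neither boundedness of the iterates nor continuity of the objective. It also applies to the alternating method GPALM.

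\noindent
{\bf Keywords:} Proximal gradient method; Nonmonotone line search; D-stationary points; Proximal alternating linearized minimization
\end{abstract}

\section{Introduction}
Sparse regression is often carried out by minimizing a smooth loss plus a nonsmooth nonconvex penalty. A standard solver is the General Iterative Shrinkage and Thresholding algorithm (GIST) \cite{gong}, a Proximal Gradient Method (PGM) which takes long steps and safeguards them by the nonmonotone line search of Grippo et al.~\cite{gll}. The main theorem of Nakayama and Gotoh \cite[Theorem 4.3]{ng} says that its accumulation points are d-stationary, i.e., no directional derivative of the objective is negative there.

The difficulty is that the objective may increase along the iterations, so the line search inequalities do not telescope. The proof in \cite{ng} therefore rests on two outside results. One says that the steps tend to zero, and comes from a backward induction going back to \cite{gll,wnf}. The other is the outer semicontinuity of the proximal mapping in both its argument and its parameter \cite{rw}. The backward induction is still used in recent analyses of this line search \cite{jw,km,lms,qtpq}.

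Our aim is to prove the theorem from the definitions, without either result. The contributions are the following.
\begin{itemize}
\item We prove the theorem by comparing objective values only. The step length is eliminated between two elementary inequalities, one of which contains an arbitrary comparison point $y$, and a single limit is then taken. We never show that the steps tend to zero, and we use no subdifferential and no set-valued limit (see Table~\ref{tbl:proofs}).
\item The same lines give a stronger conclusion, a global quadratic lower bound at each accumulation point, under fewer hypotheses than in \cite{ng}.
\item The other d-stationarity theorem of \cite{ng}, which concerns the alternating method GPALM, follows by checking the same two inequalities.
\end{itemize}
The closest earlier argument is an estimate of Jia and Wang \cite[Proposition 5.1]{jw}. Its proof contains the special case of our key inequality in which $y$ is the current iterate. Remark~\ref{rem:credit} describes the overlap.

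\begin{table}[h]
\begin{center}
\caption{Routes to stationarity for nonmonotone PGMs}
\label{tbl:proofs}
\small
\begin{tabular}{l||c|c|c|c}
\hline
proof & line search & vanishing steps & limit taken in & stationarity\\
\hline
\cite{ng} & max & backward induction & proximal mapping & directional\\
\cite{jw,km} & max & backward induction & subgradients & limiting\\
\cite{yi} & average & telescoping & subproblem & regular\\
this paper & max & not needed & objective values & \eqref{eq:quad}\\
\hline
\end{tabular}
\end{center}
{\scriptsize The bound \eqref{eq:quad} implies regular and limiting stationarity, and it implies d-stationarity when the directional derivatives exist. The papers \cite{jw,km,yi} also allow gradients that are only locally Lipschitz continuous, a setting treated neither in \cite{ng} nor here.}
\end{table}

Section~\ref{sec:form} sets up the problem, and Section~\ref{sec:existing} recalls GIST and its known analyses. Section~\ref{sec:main} contains the new proof, Section~\ref{sec:gpalm} carries it over to GPALM, and Section~\ref{sec:concl} closes with some remarks. The two lemmas are proved in the Appendix.

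\section{Formulation and motivation}\label{sec:form}
We study the problem
\begin{equation}\label{eq:prob}
\underset{x\in\mathbb{R}^p}{\mbox{minimize}}\quad F(x):=f(x)+g(x).
\end{equation}
The function $f:\mathbb{R}^p\to\mathbb{R}$ is $L$-smooth, meaning that $\nabla f$ is Lipschitz continuous with constant $L>0$ in the Euclidean norm. The function $g:\mathbb{R}^p\to\mathbb{R}\cup\{\infty\}$ is proper and lower semicontinuous (lsc). In the application of \cite{ng}, $f$ is a regression loss and $g(x)$ is a multiple of the sum of the $p-K$ smallest values $|x_j|$, which penalizes the use of more than $K$ variables.

\begin{definition}
A point $x^*\in\mathrm{dom}\,F$ is \emph{d-stationary} for \eqref{eq:prob} if, for every $d\in\mathbb{R}^p$, the directional derivative
\[
F'(x^*;d):=\lim_{\tau\downarrow0}\frac{F(x^*+\tau d)-F(x^*)}{\tau}
\]
exists and belongs to $[0,\infty]$.
\end{definition}

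Directional derivatives behave badly under limits of the base point. We therefore aim at a stronger property which involves only values of $F$: for some constant $c$,
\begin{equation}\label{eq:quad}
F(x^*)\le F(y)+c\|y-x^*\|^2\quad\mbox{for all }y\in\mathbb{R}^p.
\end{equation}
Pauwels \cite{pauwels} obtains a bound of this form for PGM with a small constant step size.

\section{Existing algorithms and analyses}\label{sec:existing}
\subsection{PGM and GIST}
For a parameter $\eta>0$, a PGM step from $x$ selects any point
\begin{equation}\label{eq:step}
x^+\in{\rm Prox}_{g/\eta}\Big(x-\frac1\eta\nabla f(x)\Big),
\end{equation}
where ${\rm Prox}_{g/\eta}(u):=\mathop{\rm argmin}_y\{g(y)+\frac\eta2\|y-u\|^2\}$. GIST (Algorithm~\ref{alg:gist}) finds $\eta$ by backtracking, testing each trial point against the reference value
\begin{equation}\label{eq:ref}
R_t:=\max\big\{F(x_k):\ \max\{0,t-r+1\}\le k\le t\big\}.
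\end{equation}
We follow the description in the text of \cite[Section 3.1]{ng}, where the step and the test use the same $\eta$. The first trial value is arbitrary in $[\underline\eta,\overline\eta]$, so the safeguarded Barzilai--Borwein rule is included. As in \cite{ng}, the theorem concerns an infinite run, which presupposes that the requested proximal points exist.

\begin{algorithm}[h]
\caption{GIST \cite{gong}, without a stopping criterion}
\label{alg:gist}
\begin{algorithmic}
\STATE {\bf Input:} $x_0\in\mathrm{dom}\,F$; $\rho>1$; $\sigma\in(0,1)$; $0<\underline\eta<\overline\eta$; an integer $r\ge1$
\FOR{$t=0,1,\dots$}
\STATE Pick $\hat\eta_t\in[\underline\eta,\overline\eta]$.
\STATE For $\eta=\hat\eta_t,\rho\hat\eta_t,\rho^2\hat\eta_t,\dots$, compute $x^+$ by \eqref{eq:step} with $x=x_t$, until
\begin{equation}\label{eq:test}
F(x^+)\le R_t-\frac{\sigma\eta}{2}\|x^+-x_t\|^2.
\end{equation}
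\STATE Set $x_{t+1}=x^+$ and $\eta_t=\eta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Known convergence proofs}
The standard analysis starts by establishing
\begin{equation}\label{eq:vanish}
\lim_{t\to\infty}\|x_{t+1}-x_t\|=0.
\end{equation}
Let $\phi(t)$ be an index attaining the maximum in \eqref{eq:ref}. Grippo et al.~\cite{gll} and Wright et al.~\cite{wnf} prove two limits together by induction on $j$: the step taken at iteration $\phi(t)-j$ tends to zero, and $F(x_{\phi(t)-j})$ tends to $\lim R_t$. Uniform continuity of $F$ leads from the first limit to the second.

Nakayama and Gotoh \cite{ng} quote \eqref{eq:vanish} for GIST from \cite{gong}, and carry out the induction for GPALM. They then extract a subsequence with $\eta_t\to\eta^*$ and use graphical convergence of proximal mappings \cite{rw} to show that the accumulation point is a fixed point of \eqref{eq:step} with $\eta=\eta^*$. The optimality condition of the subproblem finally gives d-stationarity.

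Kanzow and Mehlitz \cite{km} and Jia and Wang \cite{jw} weaken the smoothness assumption and prove limiting stationarity, the latter with no continuity assumption on $g$. Both use the backward induction, as do the abstract frameworks of \cite{lms,qtpq}. Regular stationarity is proved by Olikier and Waldspurger \cite{ow} when $g$ is an indicator function, and by Yagishita and Ito \cite{yi} when $R_t$ is replaced with a weighted average. These proofs also pass through \eqref{eq:vanish}, at least along convergent subsequences.

\section{A direct proof of convergence to d-stationary points}\label{sec:main}
Only the standing conditions of Section~\ref{sec:form} are needed.

\begin{assumption}\label{as:main}
$f$ is $L$-smooth, and $g$ is proper and lsc.
\end{assumption}

We begin with the standard comparison between a PGM step and an arbitrary point.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:main}, any $x^+$ given by \eqref{eq:step} satisfies
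\begin{equation}\label{eq:compare}
F(x^+)+\frac{\eta-L}{2}\|x^+-x\|^2\le F(y)+\frac{\eta+L}{2}\|y-x\|^2
\quad\mbox{for all }y\in\mathbb{R}^p.
\end{equation}
\end{lemma}
The proof takes a few lines and is given in Section~\ref{app:step}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, let $\{x_t\}$ be generated by Algorithm~\ref{alg:gist}, and put $H:=\max\{\overline\eta,\rho L/(1-\sigma)\}$. Then every accumulation point $x^*$ of $\{x_t\}$ lies in $\mathrm{dom}\,F$ and satisfies \eqref{eq:quad} with $c:=(H+L)/2$. In particular, if $g$ is directionally differentiable, then $x^*$ is a d-stationary point of \eqref{eq:prob}.
\end{theorem}

Theorem 4.3 of \cite{ng} is the last assertion under four additional hypotheses: $F$ is bounded below, $g$ is prox-bounded, $\{x_t\}$ is bounded, and $F$ is continuous on a compact set containing $\{x_t\}$. It is thus contained in Theorem~\ref{thm:main}.

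\begin{proof}
\emph{Step 1: two inequalities.}
By \eqref{eq:compare} with $y=x=x_t$ and by $F(x_t)\le R_t$, the test \eqref{eq:test} is passed whenever $\eta\ge L/(1-\sigma)$. Hence $\underline\eta\le\eta_t\le H$ for all $t$. With $a:=\sigma\underline\eta/2$ and $b:=L/2$, \eqref{eq:test} and \eqref{eq:compare} give, for all $k\geq0$ and $y\in\mathrm{dom}\,F$,
\begin{align}
F(x_{k+1})&\le R_k-a\|x_{k+1}-x_k\|^2,\label{eq:A}\\
F(x_{k+1})&\le F(y)+c\|y-x_k\|^2+b\|x_{k+1}-x_k\|^2.\label{eq:B}
\end{align}

\emph{Step 2: eliminating the step length.}
By \eqref{eq:ref} and \eqref{eq:A}, $\{R_t\}$ is nonincreasing. So for $k\ge t$ we have $a\|x_{k+1}-x_k\|^2\le R_t-F(x_{k+1})$. Substituting this into \eqref{eq:B} and writing $\kappa:=1+b/a$, we get
\begin{equation}\label{eq:key}
R_t-F(y)-c\|y-x_k\|^2\le\kappa\big(R_t-F(x_{k+1})\big).
\end{equation}
By \eqref{eq:ref}, $R_{t+r}=F(x_{t+j})$ for some $j\in\{1,\dots,r\}$. Apply \eqref{eq:key} first with $k=t$, and then, for $t<k<t+j$, with $x_k$ in place of $y$:
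\begin{equation}\label{eq:chain}
\begin{split}
R_t-F(y)-c\|y-x_t\|^2
&\le\kappa\big(R_t-F(x_{t+1})\big)\le\cdots\le\kappa^j\big(R_t-F(x_{t+j})\big)\\
&\le\kappa^r(R_t-R_{t+r}).
\end{split}
\end{equation}

\emph{Step 3: the limit.}
Let $x_{t_i}\to x^*$ and $R^*:=\lim_t R_t$. Since $F$ is lsc and $F(x_t)\le R_t$, we have $-\infty<F(x^*)\le R^*\le R_0$. Thus $F(x^*)$ and $R^*$ are finite, and the right-hand side of \eqref{eq:chain} tends to zero. Letting $t=t_i\to\infty$ gives
\[
F(x^*)\le R^*\le F(y)+c\|y-x^*\|^2.
\]
This is \eqref{eq:quad}, the case $F(y)=\infty$ being trivial. Taking $y=x^*+\tau d$ with $\tau>0$, we obtain
\[
\frac{F(x^*+\tau d)-F(x^*)}{\tau}\ge-c\tau\|d\|^2.
\]
If $g$ is directionally differentiable, so is $F$, and $\tau\downarrow0$ yields $F'(x^*;d)\ge0$.
\end{proof}

\begin{remark}\label{rem:credit}
The case $y=x_k$ of \eqref{eq:key}, with the same factor $\kappa$, occurs in the proof of \cite[Proposition 5.1]{jw}. There it bounds $\|x_{t+1}-x_t\|^2$ by a multiple of $R_t-R_{t+r}$ for use in a Kurdyka--{\L}ojasiewicz analysis, after stationarity has been proved by the backward induction. Earlier, Dai \cite{dai} propagated a bound on the gradient norm across a window of iterations in the smooth case.

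In the present setting one could also extract \eqref{eq:vanish} from the estimate of \cite{jw}, and then take a limit in the subproblem along $\{x_{t_i+1}\}$ as in \cite[Theorem 2.1]{yi}. That combination would avoid the backward induction but would still have both stages. The point added here is to leave $y$ free in the first link of \eqref{eq:chain}. The chain is then itself the stationarity estimate at $x_t$, and neither stage remains.
\end{remark}

\begin{remark}\label{rem:general}
To reach \eqref{eq:quad}, Steps 2 and 3 use only that $F$ is proper and lsc and that a sequence in $\mathrm{dom}\,F$ satisfies \eqref{eq:A} and \eqref{eq:B} for some $a,b,c>0$. For example, by Lemma~\ref{lem:step} this covers plain PGM with $L<\hat L\le\eta_t\le\overline L$, on taking $r=1$, $a=(\hat L-L)/2$, $b=L/2$ and $c=(\overline L+L)/2$.
\end{remark}

\section{Extension to GPALM}\label{sec:gpalm}
To select variables and detect outliers simultaneously, \cite{ng} considers the two-block problem
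\begin{equation}\label{eq:prob2}
\underset{w=(x,z)\in\mathbb{R}^p\times\mathbb{R}^N}{\mbox{minimize}}\quad F(w):=f(x,z)+g(x)+h(z).
\end{equation}
It is solved there by GPALM, a nonmonotone version of the alternating method of Bolte et al.~\cite{bst}. From $w=w_t=(x,z)$, a trial point $w^+=(x^+,z^+)$ is computed by
\begin{equation}\label{eq:step2}
\begin{split}
x^+&\in{\rm Prox}_{g/\eta^x}\Big(x-\frac1{\eta^x}\nabla_xf(x,z)\Big),\\
z^+&\in{\rm Prox}_{h/\eta^z}\Big(z-\frac1{\eta^z}\nabla_zf(x^+,z)\Big).
\end{split}
\end{equation}
It is accepted as $w_{t+1}$ if
\begin{equation}\label{eq:test2}
F(w^+)\le R_t-\frac{\sigma_1\eta^x}{2}\|x^+-x\|^2-\frac{\sigma_2\eta^z}{2}\|z^+-z\|^2,
\end{equation}
where $\sigma_1,\sigma_2\in(0,1)$ and $R_t$ is defined by \eqref{eq:ref} with $w_k$ in place of $x_k$. Otherwise $\eta^x$ and $\eta^z$ are multiplied by $\rho_1>1$ and $\rho_2>1$, respectively, and a new trial is made. The first trial values lie in a fixed interval $[\underline\eta,\overline\eta]\subset(0,\infty)$. We enlarge this interval, if necessary, to contain the value $1$ used in \cite{ng} at $t=0$.

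\begin{assumption}\label{as:gpalm}
$f$ is $L$-smooth jointly in $(x,z)$, and $g$ and $h$ are proper and lsc.
\end{assumption}

The next lemma takes the place of Lemma~\ref{lem:step}.

\begin{lemma}\label{lem:step2}
Let Assumption~\ref{as:gpalm} hold and let $w^+$ be given by \eqref{eq:step2}. For $y=(u,v)$ put $D(y):=\frac{\eta^x}{2}\|u-x\|^2+\frac{\eta^z}{2}\|v-z\|^2$. Then, for all $y$,
\begin{equation}\label{eq:compare2}
F(w^+)+D(w^+)-2L\|w^+-w\|^2\le F(y)+D(y)+L\|y-w\|^2.
\end{equation}
\end{lemma}
The proof is given in Section~\ref{app:step2}. The following theorem contains \cite[Theorem 5.6]{ng}.

\begin{theorem}\label{thm:gpalm}
Let Assumption~\ref{as:gpalm} hold and let $\{w_t\}$ be generated by GPALM from $w_0\in\mathrm{dom}\,F$. Then there is $c>0$ such that every accumulation point $w^*$ satisfies $F(w^*)\le F(y)+c\|y-w^*\|^2$ for all $y$. If $g$ and $h$ are directionally differentiable, then $w^*$ is a d-stationary point of \eqref{eq:prob2}.
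\end{theorem}

\begin{proof}
Fix an integer $l\ge0$ with $(1-\sigma_i)\rho_i^{\,l}\underline\eta\ge4L$ for $i=1,2$. By \eqref{eq:compare2} with $y=w=w_t$, the test \eqref{eq:test2} is passed after at most $l$ rejections. The accepted parameters therefore lie in $[\underline\eta,H]$, where $H:=\overline\eta\max\{\rho_1,\rho_2\}^l$. Now \eqref{eq:test2} and \eqref{eq:compare2} give \eqref{eq:A} and \eqref{eq:B} for $\{w_t\}$, with
\[
a=\min\{\sigma_1,\sigma_2\}\,\underline\eta/2,\qquad b=2L,\qquad c=L+H/2.
\]
The quadratic bound at $w^*=(x^*,z^*)$ follows by Remark~\ref{rem:general}.

Let $g$ and $h$ be directionally differentiable, and let $d=(d_x,d_z)$. The bound along $(d_x,0)$ and $(0,d_z)$ shows that neither $g'(x^*;d_x)$ nor $h'(z^*;d_z)$ equals $-\infty$. Hence $F'(w^*;d)$ exists, and the bound along $d$ shows that it is nonnegative.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
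The d-stationarity theorems for GIST and GPALM both reduce to the estimate \eqref{eq:chain}, which has a simple meaning. Suppose that some point $y$ lies below the reference value by a margin $\Delta>0$, even after the charge $c\|y-x_t\|^2$ is added to $F(y)$. Then the reference value falls by at least $\Delta/\kappa^r$ within $r$ iterations. The reference values converge when there is an accumulation point, so no fixed margin can recur infinitely often.

The factor $\kappa^r$ may be very large, and \eqref{eq:chain} is not meant as a practical complexity bound. This factor disappears in the limit: the constant $c$ in Theorem~\ref{thm:main} does not depend on the memory length $r$.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Integrating $\nabla f$ along the segment from $x$ to $y$ gives
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le\frac L2\|y-x\|^2.
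\end{equation}
Expanding the square in \eqref{eq:step} shows that $x^+$ minimizes
\[
Q(y):=f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac\eta2\|y-x\|^2.
\]
Using \eqref{eq:taylor} at $x^+$ and at $y$, we conclude that
\[
F(x^+)+\frac{\eta-L}{2}\|x^+-x\|^2\le Q(x^+)\le Q(y)\le F(y)+\frac{\eta+L}{2}\|y-x\|^2.
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:step2}}\label{app:step2}
Put $s:=\|w^+-w\|$ and fix the vector $q:=(\nabla_xf(x,z),\nabla_zf(x^+,z))$. The function of $y=(u,v)$ given by
\[
Q(y):=f(w)+\langle q,y-w\rangle+g(u)+h(v)+D(y)
\]
is separable in $u$ and $v$, so \eqref{eq:step2} says that $w^+$ minimizes it. Since $\|q-\nabla f(w)\|\le Ls$, \eqref{eq:taylor} yields
\[
|f(y)-f(w)-\langle q,y-w\rangle|\le\frac L2\|y-w\|^2+Ls\|y-w\|\le L\|y-w\|^2+\frac L2s^2.
\]
Using this at $w^+$ and at $y$, we obtain
\[
F(w^+)+D(w^+)-\frac{3L}{2}s^2\le Q(w^+)\le Q(y)\le F(y)+D(y)+L\|y-w\|^2+\frac L2s^2,
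\]
which is \eqref{eq:compare2}.
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{bst} J. Bolte, S. Sabach, M. Teboulle: Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014).
\bibitem{dai} Y.-H. Dai: On the nonmonotone line search. J. Optim. Theory Appl. 112, 315--330 (2002).
\bibitem{gong} P. Gong, C. Zhang, Z. Lu, J. Huang, J. Ye: A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. In: Proc. 30th International Conference on Machine Learning, 37--45 (2013).
\bibitem{gll} L. Grippo, F. Lampariello, S. Lucidi: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23, 707--716 (1986).
\bibitem{jw} X. Jia, K. Wang: Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--{\L}ojasiewicz property. arXiv:2612.50481.
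\bibitem{km} C. Kanzow, P. Mehlitz: Convergence properties of monotone and nonmonotone proximal gradient methods revisited. J. Optim. Theory Appl. 195, 624--646 (2022).
\bibitem{lms} P. Liu, B. Mordukhovich, H. Shen: Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization. arXiv:2612.26320.
\bibitem{ng} S. Nakayama, J. Gotoh: On the superiority of PGMs to PDCAs in nonsmooth nonconvex sparse regression. arXiv:2007.01169.
\bibitem{ow} G. Olikier, I. Waldspurger: Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.
\bibitem{pauwels} E. Pauwels: A note on stationarity in constrained optimization. arXiv:2402.09831.
\bibitem{qtpq} Y. Qian, T. Tao, S. Pan, H. Qi: GLL-type nonmonotone descent methods revisited under Kurdyka--{\L}ojasiewicz property. arXiv:2504.11385.
\bibitem{rw} R. T. Rockafellar, R. J.-B. Wets: Variational Analysis. Springer (1998).
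\bibitem{wnf} S. J. Wright, R. D. Nowak, M. A. T. Figueiredo: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. 57, 2479--2493 (2009).
\bibitem{yi} S. Yagishita, M. Ito: Proximal gradient-type method with generalized distance and convergence analysis without global descent lemma. arXiv:2505.00381.
\end{thebibliography}

\end{document}
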